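\documentclass{article}
\usepackage{mathtools, amssymb, amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\textup{Var}}
\newcommand{\E}{\textup{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Sh}{\hat{\mathbf{\Sigma}}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{On the local robustness of regression after matching: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Rothenh\"ausler showed that Mahalanobis matching protects a subsequent regression analysis in two ways: (1) its $t$-test keeps the nominal level under local misspecification; (2) its conclusion is asymptotically unaffected by model selection. This paper gives one short proof of their three theorems, treating matching with and without replacement together and adding no assumptions. The main new step is to count the uses of a control with all covariates held fixed. The count is then at most the total length of a fixed number of runs of coin tosses. A single comparison matching yields covariate balance for both schemes, and every candidate $t$-statistic reduces to the same self-normalized sum.
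\end{abstract}

\section{Introduction}

\subsection{Motivation}

We study a common way of testing for a treatment effect in observational data. The analyst matches every treated unit to a control with similar covariates, regresses the outcome on treatment and covariates in the matched sample, and reports a $t$-test with a sandwich standard error.

It has long been argued that the matching step makes the regression less reliant on its functional form \cite{rubin1973, ho2007}. Guo and Rothenh\"ausler \cite{gr2023} made this precise. Their Theorem 1 says that, after optimal pair matching, the test tolerates any bounded nonlinearity of size $n^{-1/2}$, provided propensity scores lie below one-half. Their Theorem 2 removes that proviso by matching with replacement. Their Theorem 3 says that adding or dropping the nonlinear terms rarely changes the decision.

These results are unusually general. The covariates need not have a density or bounded support, the nonlinearity need not be continuous, and the metric is estimated from the data. The proof is correspondingly long. It uses more than twenty supporting statements, arranged in one chain for each matching scheme, and we know of no other proof. This paper shows that two lemmas and one least-squares calculation suffice.

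\subsection{Outline and overview of results}

Section \ref{sec:weights} states the two facts about matching that we need, and Section \ref{sec:regression} states their consequences for regression, including Theorems 1--3 of \cite{gr2023}. Complete proofs are in the appendices. We keep the overall plan of \cite{gr2023}: balance makes treatment nearly orthogonal to functions of the covariates, and normality comes from the outcome errors given the design. The savings come from three changes.

First, we bound the reuse of controls by conditioning on the covariates and leaving the treatments random. The corresponding bound in \cite[Appendix C]{gr2023} requires a coupling, estimates of joint matching probabilities, a combinatorial expansion of moments, inverse binomial moments, and a limiting argument for ties. Here these are replaced by the geometric tail of a run length. Since our bound holds conditionally on covariates and errors, it also controls every weighted average that appears later.

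Second, we use the fact that the two schemes minimize the same cost. One comparison matching, in which no pair crosses the cells of a finite partition, then gives balance for both. No separate consistency theory for nearest neighbors is needed, and the regression is analyzed only once.

Third, we compare the $t$-statistic directly with a self-normalized sum of the true errors. Its squared denominator is a polynomial in a few convergent quantities, with coefficients bounded in probability, so we can simply substitute the limits of those quantities. This replaces the term-by-term analysis of the sandwich matrix, and no limiting variance has to be computed.

Related work addresses different questions. Abadie and Spiess \cite{as2022} study standard errors after matching under fixed misspecification, assuming that the average matching distance is negligible at the root-$n$ scale. Jin \cite{jin2026} obtains root-$n$ balance of smooth functions for quadratic-cost pair matching in at most three dimensions. Chen and Han \cite{ch2024} compute the limiting variance of nearest-neighbor matching estimators. The last two papers assume a covariate density with compact support. We use none of these results.

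\subsection{Setting}

Let $(X_i, Y_i(0), Y_i(1), Z_i)$, $i \leq n$, be independent draws from $P$, with covariates $X_i \in \R^d$, treatment $Z_i \in \{0,1\}$ and observed outcome $Y_i = Y_i(Z_i)$. The dimension is fixed as $n \to \infty$. Write $e(x) = P(Z = 1 \mid X = x)$ and $p = P(Z = 1)$. The following conditions are in force throughout.

\begin{assumption} \label{as:main}
Under $P$:
\begin{enumerate}[label=(\alph*), itemsep=-0.5ex]
\item \emph{Unconfoundedness}. $\{Y(0), Y(1)\}$ is independent of $Z$ given $X$.
\item \emph{Overlap}. $e(X) \leq 1 - \delta$ almost surely, for some $\delta > 0$.
\item \emph{Treated minority}. $0 < p < 1/2$.
\item \emph{Moments}. $\E \|X\|^4 + \E Y^4 < \infty$.
\item \emph{Nonsingularity}. $\Var(X \mid Z = 1) \succ \mathbf{0}$ and $\Var(Y \mid X, Z) > 0$.
\item \emph{Sharp null and linear baseline}. $Y(0) = Y(1)$ almost surely, and $\E(Y \mid X, Z) = \gamma + \beta^\top X$.
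\end{enumerate}
\end{assumption}

These are the hypotheses common to the three theorems of \cite{gr2023}, except that (d) asks for four moments where that paper asks for more than four. We put
\[
\epsilon_i = Y_i - \gamma - \beta^\top X_i, \qquad s_i = 2 Z_i - 1.
\]

\section{Large-sample properties of matching weights} \label{sec:weights}

\subsection{Two schemes with one objective}

Let $\Sh$ be the sample covariance matrix of $X_1, \ldots, X_n$, replaced by the identity if it is singular. A \emph{matching} is a map $m$ from treated units to controls, and its cost is
\begin{align}
\sum_{Z_i = 1} \| \Sh^{-1/2} (X_i - X_{m(i)}) \|. \label{eq:cost}
\end{align}
\emph{Optimal pair matching} \cite{rosenbaum1989} minimizes (\ref{eq:cost}) over injective maps. \emph{Matching with replacement} minimizes it over all maps, so that each treated unit receives a nearest control.

To resolve ties, take independent uniform variables $U_1, \ldots, U_n$, independent of the data, and let $\F = \sigma(\{X_i, Z_i, U_i\}_{i \leq n})$. For pair matching, any $\F$-measurable minimizer may be used. For matching with replacement, unit $i$ takes the nearest control $j$ with the smallest value of $|U_i - U_j|$. This is the rule of \cite{devroye1994} that is adopted in \cite[Appendix C]{gr2023}; see Remark \ref{rem:ties}.

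Under either scheme, unit $j$ receives the weight
\[
W_j = Z_j + \# \{ i : Z_i = 1, \ m(i) = j \}.
\]
For pair matching, this is the indicator of belonging to the matched sample. Since $p < 1/2$, the matching exists with probability tending to one. When it does not, we set $W_j = Z_j$.

\subsection{Controls are not reused too often}

The first lemma says that weighting inflates an expectation by at most a constant factor.

\begin{lemma}[Limited reuse] \label{lem:reuse}
There is a constant $\kappa = \kappa(d, \delta)$ such that, under either scheme,
\[
\E \{ W_j^q F(X_j, \epsilon_j) \} \leq \kappa \, \E F(X, \epsilon)
\]
for all $j \leq n$, all $q \in \{1,2,3,4\}$ and all measurable $F \geq 0$.
\end{lemma}

To see why, stand at a control $j$ and walk outward inside a narrow cone. Once we pass another control, no later unit in that cone can be matched to $j$. Each unit we pass is a control with probability at least $\delta$, so the walk ends quickly.

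The cone covering is due to Stone \cite{stone1977}. Consequences of it have been applied to matching in \cite{sharpnack2019} and \cite{gr2023}. Unconditional moment bounds for $W_j$ were proved in \cite{ai2006} under density assumptions, and in \cite{gr2023} without them. What we add is the reduction to run lengths and the resulting conditional bound.

\subsection{Matching balances every integrable function}

Define the imbalance of a function $f$ by
\[
\Delta_n(f) = \frac{1}{n} \sum_{i = 1}^n W_i s_i f(X_i).
\]
Whenever the matching exists, this equals $n^{-1} \sum_{Z_i = 1} \{ f(X_i) - f(X_{m(i)}) \}$.

\begin{lemma}[Balance] \label{lem:balance}
Suppose that matching is done with replacement, or that optimal pair matching is used and $P\{e(X) < 1/2\} = 1$. Then $\Delta_n(f) = o_P(1)$ whenever $\E |f(X)| < \infty$.
\end{lemma}

The proof compares the optimum with a matching built from a partition, a device that \cite{gr2023} adapt from \cite{ai2012} for pair matching. Allowing the comparison matching to use each control a bounded number of times makes it serve both schemes. The passage from Lipschitz to integrable functions is the usual approximation step of nearest-neighbor theory \cite{stone1977, gyorfi2002}, also used in \cite{gr2023}.

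\section{Regression after matching} \label{sec:regression}

\subsection{Locally misspecified models}

Fix a measurable $g : \R^d \to \R^k$ with $\E \|g(X)\|^4 < \infty$. This includes the bounded functions considered in \cite{gr2023}. For $h \in \R^k$, the distribution $P_{h,g}$ is obtained from $P$ by adding $h^\top g(X)$ to both potential outcomes. We realize a sample from $P_{h,g}$ by keeping $(X_i, Z_i, U_i)$, and hence the weights, and using the outcomes
\[
Y_i^h = \gamma + \beta^\top X_i + h^\top g(X_i) + \epsilon_i.
\]

For $S \subseteq \{1, \ldots, k\}$, let $g_S$ collect the coordinates of $g$ in $S$, and form the column vectors $v_i = (1, X_i, g_S(X_i))$ and $\psi_i = (s_i, v_i)$. Regress $Y_i^h$ on $\psi_i$ by least squares with weights $W_i$, and call the residuals $\hat u_i$. The sandwich covariance estimate \cite{white1980} is
\begin{align}
\Big( \sum_i W_i \psi_i \psi_i^\top \Big)^{-1} \Big( \sum_i W_i^2 \hat u_i^2 \psi_i \psi_i^\top \Big) \Big( \sum_i W_i \psi_i \psi_i^\top \Big)^{-1}. \label{eq:sandwich}
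\end{align}
Let $t_S$ be the resulting $t$-statistic for the first coefficient. Coding treatment by $s_i$ rather than $Z_i$ halves both the coefficient and its standard error, so it does not affect $t_S$. Let $\hat p_S$ be the one- or two-sided normal p-value, of the same type for all $S$. These quantities may be set arbitrarily when undefined. The linear working model is $S = \emptyset$.

\subsection{Every specification gives the same $t$-statistic}

All three theorems follow from one expansion, whose leading term does not involve $h$, $g$ or $S$.

\begin{proposition}[Common expansion] \label{prop:expansion}
Assume the conditions of Lemma \ref{lem:balance}. Let $h = h_n = O(n^{-1/2})$, and let $S$ satisfy $\Var\{ (X, g_S(X)) \mid Z = 1 \} \succ \mathbf{0}$. Then
\[
t_S = T_n + o_P(1), \qquad \text{where} \qquad T_n = \frac{\sum_i W_i s_i \epsilon_i}{( \sum_i W_i^2 \epsilon_i^2 )^{1/2}} \rightsquigarrow N(0,1).
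\]
\end{proposition}

The nonlinearity contributes $\sqrt{n}\, h_n^\top \Delta_n(g)$ to the normalized numerator of $t_S$, and balance makes this vanish. Limited reuse takes care of the remainder terms and the central limit theorem.

\subsection{Matching protects the level and the decision}

We can now state the results of \cite{gr2023}, with their original numbering.

\begin{theorem}[Local robustness after pair matching] \label{thm:pair}
Let Assumption \ref{as:main} hold with $P\{e(X) < 1/2\} = 1$, and use optimal pair matching. Then for every $C < \infty$ and $\alpha \in (0,1)$,
\begin{align}
\lim_{n \to \infty} \ \sup_{\|h\| \leq C n^{-1/2}} \big| P_{h,g}^n ( \hat p_\emptyset < \alpha ) - \alpha \big| = 0. \label{eq:robust}
\end{align}
\end{theorem}

In particular, $\hat p_\emptyset$ is robust to local misspecification in the sense of \cite[Definition 2]{gr2023}, which asks that the worst-case rejection probability be asymptotically at most $\alpha$ for each bounded $g$.

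The bound on $e(X)$ is used only to build the comparison matching for Lemma \ref{lem:balance}. It rules out the local shortage of controls studied in \cite{savje2022}. When controls can be reused, overlap is enough.

\begin{theorem}[Local robustness after matching with replacement] \label{thm:replace}
Let Assumption \ref{as:main} hold, and match with replacement. Then (\ref{eq:robust}) holds for every $C < \infty$ and $\alpha \in (0,1)$.
\end{theorem}

\begin{theorem}[Agreement across models] \label{thm:models}
In the setting of Theorem \ref{thm:pair} or Theorem \ref{thm:replace}, suppose that $h_n = O(n^{-1/2})$ and $\Var\{ (X, g(X)) \mid Z = 1 \} \succ \mathbf{0}$. Then for every $\alpha \in (0,1)$,
\[
P_{h_n,g}^n \big( \mathbf{1}\{ \hat p_S < \alpha \} \text{ does not depend on } S \big) \to 1.
\]
Hence the linear model, the saturated model, and any submodel $\hat S$ selected from the data reach the same decision with probability tending to one.
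\end{theorem}

\begin{remark}[Ties] \label{rem:ties}
Some tie-breaking convention is necessary in Theorem \ref{thm:replace}. Let $X \sim \textup{Bernoulli}(1/2)$, $Z \sim \textup{Bernoulli}(1/4)$ and $Y \sim N(0,1)$ be independent, and suppose ties always go to the lowest index. Then only two controls are used, with outcomes $y_0$ and $y_1$. The coefficient of $Z$ tends to $-(y_0 + y_1)/2$ and its sandwich variance tends to $(y_0 - y_1)^2/32$. The limit of the $t$-statistic is therefore $\sqrt{8}$ times a standard Cauchy variable.
\end{remark}

\appendix

\section{Proofs of main results}

\subsection{Notation}

Unmarked sums run over $i \leq n$, $\mathbf{e}_1$ is the first standard basis vector, and $\Delta_n$ acts entrywise. Inverses and ratios are taken on events of probability tending to one on which they exist. Given $\F$, the weights and regressors are fixed, and the $\epsilon_i$ are independent with mean zero and variances $\sigma_i^2 = \Var(Y_i \mid X_i, Z_i)$.

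Besides the law of large numbers, we use two textbook facts. Bounded Lipschitz functions are dense in $L^1$ of any Borel probability measure on $\R^d$. For independent centered variables $\xi_i$ with total variance $V$, the Berry--Esseen inequality \cite[Chapter V]{petrov1975} gives
\[
\sup_x \Big| \P \Big( V^{-1/2} \sum \xi_i \leq x \Big) - \Phi(x) \Big| \leq C_0 V^{-3/2} \sum \E |\xi_i|^3
\]
with an absolute constant $C_0$.

\subsection{Proof of Proposition \ref{prop:expansion}}

\begin{proof}
Let $\pi_i$ be a fixed product of at most four entries of $(\psi_i, g(X_i), \epsilon_i)$, with repetitions allowed. Since $|s_i| = 1$, the variable $|\pi_i|$ is an integrable function of $(X_i, \epsilon_i)$. Lemma \ref{lem:reuse} therefore shows that, for $q \in \{1,2,3,4\}$,
\begin{align}
\frac{1}{n} \sum W_i^q |\pi_i| \quad \text{has bounded expectation, and hence is } O_P(1). \label{eq:tight}
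\end{align}

\emph{The design matrix.} Let $\B = n^{-1} \sum W_i \psi_i \psi_i^\top$. By the identity $W_i = 2 Z_i - W_i s_i$ and Lemma \ref{lem:balance}, for every integrable $f$,
\[
\frac{1}{n} \sum W_i f(X_i) = \frac{2}{n} \sum Z_i f(X_i) - \Delta_n(f) \xrightarrow{P} 2p \, \E\{ f(X) \mid Z = 1 \}.
\]
This handles the diagonal blocks of $\B$. The off-diagonal block $n^{-1} \sum W_i s_i v_i$ is an imbalance, so it is $o_P(1)$. Thus $\B$ converges in probability to the positive definite matrix $2p \operatorname{diag}\{ 1, \E(v v^\top \mid Z = 1) \}$, and $\hat a := 2p \, \B^{-1} \mathbf{e}_1 \xrightarrow{P} \mathbf{e}_1$.

\emph{The numerator.} Put $u_i = \epsilon_i + h_n^\top g(X_i)$ and
\[
r = \frac{1}{\sqrt n} \sum W_i \psi_i u_i = \frac{1}{\sqrt n} \sum W_i \psi_i \epsilon_i + \Big\{ \frac{1}{n} \sum W_i \psi_i g(X_i)^\top \Big\} \sqrt{n}\, h_n.
\]
Conditioning on $\F$ shows that the first term on the right has mean squared norm $n^{-1} \sum \E( W_i^2 \|\psi_i\|^2 \epsilon_i^2 )$, which is bounded by (\ref{eq:tight}). The matrix in braces is $O_P(1)$ by (\ref{eq:tight}), and its first row is $\Delta_n(g)^\top = o_P(1)$. Hence $r = O_P(1)$ and
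\begin{align}
\hat a^\top r = \frac{1}{\sqrt n} \sum W_i s_i \epsilon_i + o_P(1). \label{eq:num}
\end{align}

\emph{The denominator.} The fitted coefficient vector is $(0, \gamma, \beta, \mathbf{0}) + \hat\theta$, where $\hat\theta = n^{-1/2} \B^{-1} r = o_P(1)$, and the residuals are $\hat u_i = u_i - \hat\theta^\top \psi_i$. Substituting into (\ref{eq:sandwich}) gives the exact formula
\[
t_S = \frac{\hat a^\top r}{Q_n(\hat a, h_n, \hat\theta)^{1/2}}, \qquad Q_n(a, h, \theta) = \frac{1}{n} \sum W_i^2 (a^\top \psi_i)^2 \{ \epsilon_i + h^\top g(X_i) - \theta^\top \psi_i \}^2.
\]
The function $Q_n$ is a polynomial of degree at most four in $(a, h, \theta)$, and each of its finitely many coefficients is $O_P(1)$ by (\ref{eq:tight}). Since $(\hat a, h_n, \hat\theta) \xrightarrow{P} (\mathbf{e}_1, 0, 0)$,
\begin{align}
Q_n(\hat a, h_n, \hat\theta) = Q_n(\mathbf{e}_1, 0, 0) + o_P(1) = \frac{1}{n} \sum W_i^2 \epsilon_i^2 + o_P(1). \label{eq:den}
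\end{align}
The last average is at least $n^{-1} \sum Z_i \epsilon_i^2$, which converges to $\E(Z \epsilon^2) > 0$. So (\ref{eq:num}) and (\ref{eq:den}) give $t_S = T_n + o_P(1)$.

\emph{Normality.} Given $\F$, the variables $\xi_i = W_i s_i \epsilon_i$ are independent and centered, with total variance $V \geq \sum Z_i \sigma_i^2$. The law of large numbers gives $1/V = O_P(1/n)$. By (\ref{eq:tight}) and Markov's inequality,
\[
L_q := V^{-q/2} \sum \E( |\xi_i|^q \mid \F ) = O_P(n^{1 - q/2}) = o_P(1) \qquad (q = 3, 4).
\]
For any $x \in \R$ and $\eta > 0$, the Berry--Esseen and Chebyshev inequalities give
\[
\Big| \P \Big( V^{-1/2} \sum \xi_i \leq x \,\Big|\, \F \Big) - \Phi(x) \Big| \leq C_0 L_3, \qquad \P \Big( \Big| V^{-1} \sum \xi_i^2 - 1 \Big| > \eta \,\Big|\, \F \Big) \leq \frac{L_4}{\eta^2}.
\]
Both left-hand sides are at most one, so their expectations tend to zero. Slutsky's theorem now yields $T_n = \sum \xi_i / (\sum \xi_i^2)^{1/2} \rightsquigarrow N(0,1)$.
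\end{proof}

\subsection{Proof of Theorems \ref{thm:pair} and \ref{thm:replace}}

\begin{proof}
Choose $h_n$ attaining the supremum in (\ref{eq:robust}) to within $1/n$. By Assumption \ref{as:main}(e), Proposition \ref{prop:expansion} applies with $S = \emptyset$. Thus $t_\emptyset \rightsquigarrow N(0,1)$ along this sequence, and the rejection probability tends to $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:models}}

\begin{proof}
Proposition \ref{prop:expansion} applies to each of the $2^k$ sets $S$, so $D_n := \max_S |t_S - T_n| = o_P(1)$. If two decisions differ, then $T_n$ is within $D_n$ of one of the test's at most two critical values. This has vanishing probability, because the limit law of $T_n$ has no atoms.
\end{proof}

\section{Supporting results}

\subsection{Proof of Lemma \ref{lem:reuse}}

\begin{proof}
For pair matching $W_j \leq 1$, and there is nothing to prove. For matching with replacement, condition on $\Gs = \sigma(\{X_i, \epsilon_i, U_i\}_{i \leq n})$. Under the sharp null, $\epsilon_i$ is a function of $(X_i, Y_i(0))$. By unconfoundedness, the $Z_i$ are therefore independent given $\Gs$, with $\P(Z_i = 1 \mid \Gs) = e(X_i) \leq 1 - \delta$.

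Fix $j$ and put $x_i = \Sh^{-1/2}(X_i - X_j)$. Partition the unit sphere into $K = K(d)$ Borel sets of diameter less than one. Arrange the units $i \neq j$ in $K + 2$ queues, all determined by $\Gs$:
\begin{itemize}[itemsep=-0.5ex]
\item Units with $x_i \neq 0$ are grouped by the set containing $x_i / \|x_i\|$ and ordered by increasing $\|x_i\|$, then by index.
\item Units with $x_i = 0$ are grouped by the sign of $U_i - U_j$ and ordered by increasing $|U_i - U_j|$.
\end{itemize}
If a control $l$ precedes a treated unit $i$ in a queue, then $m(i) \neq j$. Indeed, in a queue of the first kind, $i$ is strictly closer to $l$ than to $j$:
\[
\| x_i - x_l \| \leq \big( \|x_i\| - \|x_l\| \big) + \|x_l\| \, \left\| \frac{x_i}{\|x_i\|} - \frac{x_l}{\|x_l\|} \right\| < \|x_i\|.
\]
In a queue of the second kind, both distances are zero and $|U_i - U_l| < |U_i - U_j|$ almost surely.

Consequently $W_j \leq 1 + R_1 + \cdots + R_{K+2}$, where $R_\nu$ is the length of the initial run of treated units in queue $\nu$. For every integer $t \geq 0$,
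\[
\P( R_\nu \geq t \mid \Gs ) \leq (1 - \delta)^t.
\]
By Minkowski's inequality, $\E( W_j^4 \mid \Gs )$ is at most a constant $\kappa(d, \delta)$. Since $W_j$ is a nonnegative integer, $W_j^q \leq W_j^4$. Multiply by the $\Gs$-measurable variable $F(X_j, \epsilon_j)$ and take expectations.
\end{proof}

\subsection{Proof of Lemma \ref{lem:balance}}

\begin{proof}
Set $c = 1$ for pair matching and $c = \lceil 1/\delta \rceil$ for matching with replacement. In both cases $e(X) < c \{ 1 - e(X) \}$ almost surely, and any matching that uses each control at most $c$ times is feasible.

Fix $\eta > 0$, and choose $\rho$ with $c \, \E[ \|X\| \mathbf{1}\{ \|X\| > \rho \} ] < \eta$. Partition $\R^d$ into the outer cell $\{ \|x\| > \rho \}$ and finitely many Borel cells of diameter at most $\eta$. Cells of probability zero are almost surely empty. Any cell $A$ of positive probability, including the outer one, satisfies
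\[
P( X \in A, Z = 1 ) < c \, P( X \in A, Z = 0 ).
\]
By the law of large numbers, with probability tending to one, every cell has at most $c$ times as many treated units as controls. There is then a matching $m'$ that stays within cells and uses each control at most $c$ times. Bounding distances in the outer cell by $\|X_i\| + \|X_{m'(i)}\|$, we obtain, again with probability tending to one,
\[
\frac{1}{n} \sum_{Z_i = 1} \| X_i - X_{m'(i)} \| \leq \eta + \frac{c}{n} \sum \|X_i\| \mathbf{1}\{ \|X_i\| > \rho \} \leq 2 \eta.
\]
The cost (\ref{eq:cost}) of $m$ is no larger than that of $m'$, so on the same event
\[
\frac{1}{n} \sum_{Z_i = 1} \| X_i - X_{m(i)} \| \leq 2 \eta \, \{ \lambda_{\max}(\Sh) / \lambda_{\min}(\Sh) \}^{1/2}.
\]
Now $\Sh \xrightarrow{P} \Var(X) \succeq p \, \Var(X \mid Z = 1) \succ \mathbf{0}$, and $\eta$ is arbitrary. The left-hand side is therefore $o_P(1)$, which proves the lemma for Lipschitz functions.

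For integrable $f$, choose a bounded Lipschitz $f_0$ with $\E | f(X) - f_0(X) | \leq \eta$. We have just shown that $\Delta_n(f_0) = o_P(1)$, and Lemma \ref{lem:reuse} gives $\E | \Delta_n(f - f_0) | \leq \kappa \eta$ for all $n$. Markov's inequality and $\eta \downarrow 0$ complete the proof.
\end{proof}

\end{document}
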